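# Learning by Refuting in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari and Livni turn any algorithm that tells $\delta$-correlated labels from random labels, using $m$ examples, into an agnostic learner. A hybrid argument gives a predictor with advantage $\Omega(1/m)$, and $O(m^2)$ sequential stages of boosting finish the job. We determine how far these two bounds can be improved by black-box reductions.

With $Q\ge \mathrm{poly}(m)$ calls to the refuter, arranged in $r$ adaptive rounds, the best possible advantage is
$$\Theta\!\left(\min\left\{1,\ \frac{r^3\log Q}{\delta^2 m}\right\}\right).$$
So the hybrid argument is optimal in one round up to a logarithm, and at constant accuracy a polynomial-time reduction needs $\Theta((m/\log m)^{1/3})$ rounds. The lower bound holds for noiseless labels and for deterministic refuters that certify their answer. The matching agnostic learner works with every refuter.

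For Vadhan's realizable refutation the answer is different. The optimal advantage is $\Theta(\min\{1,r\log Q/m\})$, and learning takes $\Theta(m/\log m)$ rounds.

## 1 Introduction

A refuter for a concept class $\mathcal C$ solves a decision problem. Given $m$ labeled examples, it must say *structure* if the labels have correlation at least $\delta$ with some concept, and *noise* if they are uniformly random. A learner solves the corresponding search problem: it must find a rule that predicts the labels. Kothari and Livni [KL18] showed that agnostic learning reduces to refutation. Vadhan [Vad17] proved a counterpart for realizable learning.

Both reductions are highly sequential. They extract a predictor that beats random guessing by about $1/m$ and then boost it. Each stage of boosting must wait for the refuter's answers in the previous stage, so even a fast parallel refuter gives a slow learner.

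We ask whether this is necessary. Could many simultaneous calls give a good predictor at once? If not, how much does each further round help? Our main result answers both questions up to absolute constants.

**Theorem 1 (Advantage is Cubic in the Number of Rounds, Informal).** *A learner that makes $Q\ge\mathrm{poly}(m)$ calls to a $\delta$-refuter in $r$ rounds can guarantee advantage $\Theta(\min\{1,r^3\log Q/(\delta^2m)\})$ on noiseless data, and no more. At constant accuracy and with polynomially many calls, agnostic learning by refuting takes $\Theta((m/\log m)^{1/3})$ rounds.*

### 1.1 Comparison with [KL18] and [Vad17]

The following table assumes constant accuracy parameters and polynomially many calls.

| | Reduction of [KL18] | Optimal |
|---|---|---|
| Advantage after one round | $\Omega(1/m)$ | $\Theta(\log m/m)$ |
| Rounds for agnostic learning | $O(m^2)$ | $\Theta((m/\log m)^{1/3})$ |
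| Calls to evaluate the final hypothesis | $O(m^2)$ | $\Theta(m^2)$ |

We know of no earlier lower bound on the number of rounds, and of no published improvement on $O(m^2)$. Later work on agnostic boosting [CHP26] and on learning with yes/no oracles [DG24] focuses on examples and total running time.

Vadhan's refuters must work on every distribution, but need only recognize perfectly consistent labels. This change has a large effect on parallelism. We show that the advantage obtainable from such refuters grows only linearly in the number of rounds.

### 1.2 Discussion

**Parallel Boosting.** Boosting a weak learner of advantage $\gamma$ takes about $1/\gamma^2$ rounds unless the number of calls blows up [KaL24, LWY24]. These lower bounds do not transfer to our problem, since a learner can use a refuter in ways other than the hybrid argument. Indeed, our algorithm takes fewer than $\gamma^{-1/3}$ rounds for $\gamma=1/m$. It refits all its features after every round, as in totally corrective boosting [WLR06], using a smoothed form of the $L_1$ regression of [KKMS08].

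**Parallel Search and Optimization.** Our lower bound uses a hidden partition with increasing thresholds. This device is due to Karp, Upfal and Wigderson [KUW88], who used it for matroid bases. Nemirovski [Nem94] used a related construction for convex optimization. Here the test must also be a valid refuter on every sequence of points, and must hide the concept from a learner that has labeled examples.

A cube root also appears in the parallel convex optimization algorithm of [BJLLS19]. We share with it the idea that one batch of random queries describes a whole neighborhood. That algorithm relies on convexity, whereas the acceptance probability of a refuter need not be convex or monotone.

**Scope.** The lower bounds are unconditional and apply to reductions that use the refuter as a black box, as those of [KL18, Vad17] do. They say nothing about learners that inspect its code. We count rounds of calls; between rounds, our learners solve a convex program. Their sample complexity is a larger polynomial than that of [KL18], and we do not determine the optimal dependence on the excess error $\varepsilon$.

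### 1.3 Proof Overview

For the lower bound, hide $r$ random layers of mass $p$ in the domain, and let the rest form a last layer. The refuter measures the correlation in each layer and compares it with a threshold. The thresholds increase by about $\delta/r$ from one layer to the next.

On any query, the layers that the learner has not yet found have equal correlation, up to an error of $\sqrt{\log Q/(pm)}$. For $p\approx r^2\log Q/(\delta^2m)$ this is smaller than the gap between thresholds, so only the first unknown layer affects the answer. After $r$ rounds, the concept is still hidden outside a set of mass $rp$.

For the upper bound, we start from random labels and gradually bias them toward the true labels, keeping the refuter's acceptance probability almost constant. The derivative of this probability is an average of the hybrid functions of [KL18]. We therefore regress the labels on the hybrid functions seen so far, and propose to move along the residual, which is nearly orthogonal to all of them.

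In each round we sample new hybrid functions along the proposed step and regress again. If the residual barely changes, it is safe to move. If it changes a lot, the regression loss has dropped by about $r^2\log Q/(\delta^2m)$. One of these happens in half the rounds. Many drops give the cubic bound. Many moves give labels that the refuter still treats as noise, which shows that no concept does much better than the regression.

### 1.4 Preliminaries

Concepts map $X=\{\pm1\}^n$ to $\{\pm1\}$. Examples $(x,y)$ come from a distribution $\mathcal D'$ with marginal $\mathcal D$, and $\mathrm{opt}=\min_{c\in\mathcal C}\Pr[c(x)\ne y]$. For functions of $(x,y)$, write $\langle f,g\rangle=\mathbb E_{\mathcal D'}[fg]$ and $\|f\|^2=\langle f,f\rangle$. Let $\mathrm{clip}(a)=\max\{-1,\min\{1,a\}\}$. We identify *structure* with 1 and *noise* with 0.

**Definition 2 (Refuters and Certifiers).** Let $A$ be an algorithm that takes $m$ pairs $(x_i,\sigma_i)\in X\times\{\pm1\}$.

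- $A$ is a *$\delta$-refuter* for $\mathcal C$ on $\mathcal D$ [KL18] if the following hold for i.i.d. pairs with marginal $\mathcal D$. If $\mathbb E[\sigma c(x)]\ge\delta$ for some $c\in\mathcal C$, then $\Pr[A=1]\ge2/3$. If the labels are uniform and independent of the points, then $\Pr[A=1]\le1/3$.
- $A$ is a *realizable refuter* if it is a $1$-refuter on every $\mathcal D$.
- $A$ is a *$\delta$-certifier* if it always outputs 1 when $\sum_i\sigma_ic(x_i)\ge\delta m$ for some $c\in\mathcal C$, and for every $x_1,\dots,x_m$ it outputs 1 with probability at most $1/3$ on uniform labels.

By Chebyshev's inequality, a $(\delta/2)$-certifier with $m\ge12/\delta^2$ is a $\delta$-refuter on every distribution. A $1$-certifier is a realizable refuter, and is also a refuter in the sense of [Vad17].

**Fact 3 (Stochastic Gradient Descent [SB14, Chapter 14]).** *Let $J(\beta)=\mathbb E f(\beta;x,y)$, where $f$ is convex and $G$-Lipschitz in $\beta$ on a Euclidean ball of radius $B$. With $T$ examples, projected stochastic gradient descent returns a point whose expected suboptimality on the ball is at most $BG/\sqrt T$.*

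Markov's inequality turns this into a high-probability guarantee at polynomial cost.

## 2 Round Complexity

**Definition 4 ($(r,Q)$-Learner).** An *$(r,Q)$-learner* receives the numerical parameters, at most $Q$ examples from $\mathcal D'$, and the point $x^*$ of an independent example $(x^*,y^*)$. It makes at most $Q$ calls to $A$, on inputs and coins of its choice, in $r$ rounds. The calls of a round may depend on the answers from earlier rounds only. It then predicts $y^*$. Its *error* is the overall probability of a wrong prediction.

Let $\mathrm{Adv}_\delta(m,r,Q)$ be the supremum of all $\gamma\le1/2$ such that some $(r,Q)$-learner has error at most $1/2-\gamma$ whenever $A$ is a $\delta$-refuter for a class $\mathcal C$ on $\mathcal D$ and $\mathrm{opt}=0$. Define $\mathrm{Adv}_{\rm real}$ in the same way for realizable refuters.

*Remark.* Giving the learner $x^*$ from the start strengthens the lower bounds. Our algorithms do not use $x^*$ in training. They produce a hypothesis that can be evaluated at any point with one round of calls.

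**Theorem 5.** *There is an absolute constant $C$ such that, for all $m\ge2$, $r\ge1$, $Q\ge m^C$, $n\ge3\log_2Q$ and $0<\delta\le1/3$,*
$$\mathrm{Adv}_\delta=\Theta\!\left(\min\left\{1,\frac{r^3\log Q}{\delta^2m}\right\}\right),\qquad \mathrm{Adv}_{\rm real}=\Theta\!\left(\min\left\{1,\frac{r\log Q}{m}\right\}\right).$$
*The implied constants are absolute.*

Section 3 proves the first equality and its agnostic extension. Section 4 proves the second.

## 3 Advantage vs Round Complexity

### 3.1 The Lower Bound

In all lower bounds we assume $Q\ge m\ge2$ and $2^n\ge Q^3$. The marginal is uniform, the class is $\{c\}$, and the labels are $y=c(x)$.

Let $p>0$ satisfy $rp\le1/2$. Set $p_1=\dots=p_r=p$ and $p_{r+1}=1-rp$. Choose $c:X\to\{\pm1\}$ uniformly at random. Independently, put each point in *layer* $X_j$ with probability $p_j$.

**Lemma 6 (One Layer per Round).** *Let $A,A_1,\dots,A_r$ be deterministic tests defined from $c$ and the layers. Suppose that for each $t\le r$:*

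1. *$A_t$ is determined by $X_1,\dots,X_t$ and the values of $c$ on these sets.*
2. *For every input $S$, conditioned on any choice of $c$ and $X_1,\dots,X_{t-1}$, we have $\Pr[A(S)\ne A_t(S)]\le Q^{-2}$.*

*Then every $(r,Q)$-learner with oracle $A$ has error at least $1/2-rp/2-2/Q$, on average over $c$ and the layers.*

*Proof.* Consider the ideal run, in which round $t$ is answered by $A_t$. Fix the learner's coins, the example points and $x^*$. The calls of round $t$ are then determined by $c$ and $X_1,\dots,X_{t-1}$. By the second assumption, the expected number of calls in the whole run that $A$ would answer differently is at most $1/Q$. If there is no such call, the real and ideal runs coincide.

With probability at least $1-rp-Q2^{-n}$, the point $x^*$ lies in $X_{r+1}$ and is not an example point. In that case nothing in the ideal run depends on $c(x^*)$, so the prediction is wrong with probability $1/2$. The real error is therefore at least $(1-rp-Q^{-2})/2-1/Q$. ∎

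**Lemma 7 (Cubic Lower Bound).** *Let $0<\delta\le1$ and suppose that $\gamma=10^6r^3\ln Q/(\delta^2m)\le1/2$. For every $(r,Q)$-learner there are a concept $c$ and a deterministic $\delta$-certifier for $\{c\}$ on which the learner has error at least $1/2-\gamma$.*

*Proof.* Take $p=\gamma/r$, and note that $r+1\le m\le Q$. Define thresholds
$$\theta_j=\frac\delta8\Big(1+\frac j{r+1}\Big)\in\Big[\frac\delta8,\frac\delta4\Big],\qquad 1\le j\le r+1.$$

> **The Layered Certifier $A$**
>
> **Input:** $(x_1,\sigma_1),\dots,(x_m,\sigma_m)$.
>
> **Operation:**
> 1. Let $w(x)=\sum_{i:x_i=x}\sigma_i$. If $\sum_xw(x)^2>10m$, output 1.
> 2. Let $\tilde w(x)=w(x)$ if $|w(x)|\le20/\delta$, and $\tilde w(x)=0$ otherwise.
> 3. Let $a(x)=\tilde w(x)c(x)-\frac\delta{40}\tilde w(x)^2$ and $\rho_j=\frac1{p_jm}\sum_{x\in X_j}a(x)$.
> 4. Output 1 if $\rho_j\ge\theta_j$ for some $j\le r+1$, and 0 otherwise.

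Steps 1 and 2 stop the learner from gaining by repeating a point. The quadratic term in step 3 keeps the test sound even if all the points lie in one small layer.

*Completeness.* Suppose that $\sum_xw(x)c(x)\ge\delta m$ and step 1 does not output 1. Step 2 removes entries of total absolute value at most $(\delta/20)\cdot10m=\delta m/2$. The quadratic terms sum to at most $\delta m/4$. Hence $\sum_jp_j\rho_j\ge\delta/4$, and some $j$ has $\rho_j\ge\delta/4\ge\theta_j$.

*Soundness.* Fix $c$, the layers and the points, and let the labels be uniform. Since $\mathbb E\sum_xw(x)^2=m$, step 1 outputs 1 with probability at most $1/10$. The variables $\tilde w(x)$ are independent and symmetric, so
$$\mathbb E\,e^{\delta a(x)/20}=\mathbb E\Big[\cosh\big(\delta\tilde w(x)/20\big)\,e^{-\delta^2\tilde w(x)^2/800}\Big]\le1.$$
Markov's inequality gives $\Pr[\rho_j\ge\delta/8]\le e^{-\delta^2pm/160}\le Q^{-6000}$. A union bound over $j$ shows that $A$ is a $\delta$-certifier.

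*Hiding.* Let $A_t$ be the same test with step 4 restricted to $j\le t$. It satisfies the first assumption of Lemma 6. For the second, fix an input, $c$, and $X_1,\dots,X_{t-1}$. We may assume that step 1 does not output 1. Then $|a(x)|\le\frac32|\tilde w(x)|\le30/\delta$ and $\sum_xa(x)^2\le22.5m$.

Each remaining point falls independently in layer $j\ge t$ with probability $p_j/(1-(t-1)p)\le2p_j$. Therefore $\rho_t,\dots,\rho_{r+1}$ all have the same conditional mean $\bar\rho$. Put $g=\delta/(16(r+1))\ge\delta/(32r)$. By Bernstein's inequality,
$$\Pr[|\rho_j-\bar\rho|>g]\le2\exp\Big(-\frac{(gp_jm)^2}{2(45p_jm+10gp_jm/\delta)}\Big)\le2e^{-g^2pm/92}\le2Q^{-10}.$$
So, except with probability $Q^{-2}$, all these values are within $g$ of $\bar\rho$. In that case, $\rho_j\ge\theta_j$ for some $j>t$ implies $\rho_t\ge\theta_j-2g\ge\theta_t$. Hence $A$ and $A_t$ agree.

Lemma 6 gives average error at least $1/2-\gamma/2-2/Q\ge1/2-\gamma$. Some choice of $c$ and the layers attains the average. ∎

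*Remark.* The bound survives if the learner may also make $Q$ queries that evaluate a concept of the class, specified by its index. Take $Q^3$ independent copies of the construction, list them in random order, and let the certifier be the OR of their tests. The soundness calculation has room for this union bound. The learner evaluates the target's index with probability at most $Q^{-2}$, and it can simulate the other copies itself.

### 3.2 A Matching Learner

We now prove the other direction, for arbitrary labels.

**Lemma 8 (Learning by Refuting in $r$ Rounds).** *Let $0<\varepsilon\le1/2$, $0<\tau\le1-\varepsilon$ and $L\ge1$. There is an $(r,Q)$-learner with $Q=\mathrm{poly}(m,r,1/\varepsilon,e^L)$ that, given any $\delta$-refuter for $\mathcal C$ on $\mathcal D$, has error at most*
$$\max\Big\{\mathrm{opt}+\frac{\delta}{2\tau}+\varepsilon,\ \ \frac12-\frac{\varepsilon^2r^3L}{200\,\tau^2m}\Big\}.$$
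*Its running time is polynomial in $Q$, $n$ and the running time of the refuter.*

The proof uses three ingredients.

**Hybrid Functions.** For $u:X\times\{\pm1\}\to[-1,1]$, let $\nu_u$ be the law of $(x,y,\sigma)$, where $(x,y)\sim\mathcal D'$ and $\sigma\in\{\pm1\}$ has conditional mean $u(x,y)$. Let $P(u)$ be the probability that $A$ outputs 1 on $m$ independent pairs $(x,\sigma)$ from $\nu_u$. The marginal of $x$ is always $\mathcal D$. So $P(0)\le1/3$, and $P(u)\ge2/3$ whenever $\langle u,c\rangle\ge\delta$ for some $c\in\mathcal C$.

A *context* $\kappa$ consists of a slot $j\in[m]$, labeled points for the other $m-1$ slots, and coins for $A$. Its *hybrid function* is
$$\phi_\kappa(x)=A\big(\kappa\text{ with }(x,+1)\text{ in slot }j\big)-A\big(\kappa\text{ with }(x,-1)\text{ in slot }j\big).$$
These have the form of the candidate weak learners of [KL18], with their randomness fixed.

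Fix a step length $\eta$, and suppose that $|u+tz|\le1$ for $t\in[0,\eta]$. Let $\mu(u,z)$ be the following distribution on contexts. Choose $t\in[0,\eta]$, the slot and the coins uniformly, and fill the other slots independently from $\nu_{u+tz}$. We keep $t$ and the original labels $y$ as part of the record.

The derivative of $\nu_{u+tz}(x,y,\sigma)$ in $t$ is $\mathcal D'(x,y)\,\sigma z(x,y)/2$. Applying the product rule and integrating over $t$ gives
$$P(u+\eta z)-P(u)=\frac{m\eta}2\ \mathbb E_{\kappa\sim\mu(u,z)}\langle\phi_\kappa,z\rangle.\tag{1}$$

**Sampling.** A polynomial number of hybrid functions controls all directions at once.

**Claim 9.** *Draw $N=\lceil\xi^{-5}\rceil$ independent contexts from a distribution $\mu$, with hybrid functions $\phi_1,\dots,\phi_N$. With probability at least $1-\xi$, every $z$ with $\|z\|\le1$ satisfies*
$$\mathbb E_{\kappa\sim\mu}\langle\phi_\kappa,z\rangle^2\le\max_i\langle\phi_i,z\rangle^2+\xi^2.$$

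*Proof.* The tensors $\phi_i\otimes\phi_i$ are i.i.d. and have Hilbert–Schmidt norm at most 1. The expected squared distance of their average from its mean is thus at most $1/N$. By Markov's inequality, the distance is at most $\xi^2$ with probability at least $1-\xi$. Now take the inner product with $z\otimes z$. ∎

**Regression.** Let $\ell$ be the Huber loss: $\ell(a)=a^2/(2\varepsilon)$ for $|a|\le\varepsilon$, and $\ell(a)=|a|-\varepsilon/2$ otherwise. For a list $V$ of hybrid functions and $\beta\in\mathbb R^V$, define
$$h_\beta=\sum_{\phi\in V}\beta_\phi\phi,\qquad J(\beta)=\mathbb E\,\ell(y-h_\beta(x))+\frac{\xi^2}2|\beta|^2,\qquad z_\beta=\ell'(y-h_\beta(x)).$$
We call $z_\beta$ the *residual*. It takes values in $[-1,1]$. Since $\ell(a)\ge|a|-\varepsilon/2$, predicting a random sign with mean $\mathrm{clip}(h_\beta(x))$ has error
$$\mathrm{err}(\beta)\le\tfrac12\,\mathbb E|y-h_\beta(x)|\le J(\beta)/2+\varepsilon/4.\tag{2}$$

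Let $J_V^*$ be the minimum of $J$. Call $\beta'$ *accurate* if $J(\beta')\le J_V^*+\varepsilon\xi^2/2$. Because $J(0)=1-\varepsilon/2$, the minimizer has norm at most $\sqrt2/\xi$. By Fact 3, we can find an accurate point with probability $1-\xi$ from $\mathrm{poly}(|V|,1/\varepsilon,1/\xi)$ examples.

**Claim 10.** *If $\beta'$ is accurate, with residual $z'$, then:*

- *(a) $|\langle\phi,z'\rangle|\le3\xi$ for all $\phi\in V$;*
- *(b) $\langle z',y\rangle\ge J_V^*-\xi$;*
- *(c) $J(\beta)-J(\beta')\ge\frac\varepsilon4\|z_\beta-z'\|^2-\varepsilon\xi^2$ for all $\beta\in\mathbb R^V$.*

*Proof.* Let $\beta^*$ be the minimizer, with function $h^*$ and residual $z^*$. Since $\ell$ is convex and $\ell'$ is $(1/\varepsilon)$-Lipschitz,
$$\ell(a)\ge\ell(b)+\ell'(b)(a-b)+\tfrac\varepsilon2(\ell'(a)-\ell'(b))^2.$$
Combining this with convexity of the penalty and $\nabla J(\beta^*)=0$ gives
$$J(\beta)-J_V^*\ge\tfrac\varepsilon2\|z_\beta-z^*\|^2.\tag{3}$$
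In particular, $\|z'-z^*\|\le\xi$.

The condition $\nabla J(\beta^*)=0$ reads $\langle\phi,z^*\rangle=\xi^2\beta^*_\phi$. The right side has absolute value at most $\sqrt2\,\xi$, which proves (a).

The same condition, with $a\ell'(a)\ge\ell(a)$, gives
$$\langle z^*,y\rangle=\langle z^*,y-h^*\rangle+\xi^2|\beta^*|^2\ge J_V^*,$$
which proves (b).

Finally, $\|z_\beta-z'\|^2\le2\|z_\beta-z^*\|^2+2\xi^2$. Together with (3) and accuracy, this proves (c). ∎

We can now describe the learner. Set
$$s=\lceil r/2\rceil,\qquad\eta=\frac\tau s,\qquad\Delta=\frac{\varepsilon L}{\eta^2m},\qquad\xi=\frac{\varepsilon^2e^{-L}}{10^4mr}.$$

> **The Residual Walk**
>
> **Start:** $V$ is empty, $\beta=0$, $z=y$ and $u=0$.
>
> **Operation:** Repeat for $r$ rounds, stopping early after $s$ moves.
> 1. Draw $\lceil\xi^{-5}\rceil$ contexts from $\mu(u,z)$ and add their hybrid functions to $V$.
> 2. Find an accurate $\beta'$ for $V$, with residual $z'$.
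> 3. Estimate $\|z'-z\|^2$ to within $\Delta/4$. If the estimate is at most $3\Delta/4$, *move*: set $u\leftarrow u+\eta z'$. Otherwise *stall*: leave $u$ unchanged.
> 4. Set $\beta\leftarrow\beta'$ and $z\leftarrow z'$.
>
> **Output:** a random sign with mean $\mathrm{clip}(h_\beta(x^*))$.

*Proof of Lemma 8.* Draw all examples at the start, and reserve a separate batch for each step of each round. When a hybrid function is created, evaluate it on all example points and on $x^*$. This takes one round of calls per iteration, and it supplies every value of $u$, $z$ and $h_\beta$ needed later.

Since $\Delta\ge\varepsilon/m$, polynomial batch sizes make each of steps 1–3 succeed with probability at least $1-\xi$. For step 1, success means the event of Claim 9. We assume that all steps succeed, which adds at most $3r\xi$ to the error. Throughout, $|u+tz|$ and $|u+tz'|$ are at most $s\eta=\tau\le1-\varepsilon$ for $t\in[0,\eta]$.

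*A move barely changes $P$.* Consider a move, so that $\|z'-z\|^2\le\Delta$. The likelihood ratio of a random sign of mean $b$ with respect to one of mean $a$ has second moment $1+(b-a)^2/(1-a^2)$. Here $1-(u+tz)^2\ge\varepsilon$. Conditioning on $t$, the likelihood ratio of $\mu(u,z')$ with respect to $\mu(u,z)$ therefore has second moment at most
$$\big(1+\eta^2\|z'-z\|^2/\varepsilon\big)^{m-1}\le e^L.$$
By (1), Cauchy–Schwarz, Claim 9 and Claim 10(a),
$$|P(u+\eta z')-P(u)|\le\frac m2\,e^{L/2}\Big(\mathbb E_{\kappa\sim\mu(u,z)}\langle\phi_\kappa,z'\rangle^2\Big)^{1/2}\le\frac m2\,e^{L/2}\sqrt{10}\,\xi<\frac1{3r}.$$
Claim 9 applies even though $z'$ depends on the sampled contexts, because it holds for all directions simultaneously.

It follows that the final $u$ has $P(u)<2/3$. Hence $\langle u,c\rangle<\delta$ for every $c\in\mathcal C$. Let $\beta$ be the final coefficient vector.

*Case 1: there are $s$ moves.* The value $J_V^*$ can only decrease as $V$ grows, and $\beta$ is accurate for the final list. By Claim 10(b), every residual used in a move satisfies $\langle z',y\rangle\ge J(\beta)-2\xi$. For an optimal concept $c$,
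$$\tau\,(J(\beta)-2\xi)\le\langle u,y\rangle=\langle u,y-c\rangle+\langle u,c\rangle\le2\tau\cdot\mathrm{opt}+\delta.$$
By (2), $\mathrm{err}(\beta)\le\mathrm{opt}+\delta/(2\tau)+\varepsilon/4+\xi$.

*Case 2: there are fewer than $s$ moves.* Then there are at least $r-s+1\ge s$ stalls, and each has $\|z'-z\|^2\ge\Delta/2$. Apply Claim 10(c) in every round, to the previous coefficient vector padded with zeros. Summing over the rounds gives
$$J(\beta)\le1-\frac\varepsilon2-\frac{s\varepsilon\Delta}8+r\varepsilon\xi^2.$$
Since $s\Delta=\varepsilon Ls^3/(\tau^2m)$ and $s\ge r/2$, inequality (2) gives
$$\mathrm{err}(\beta)\le\frac12-\frac{\varepsilon^2r^3L}{128\,\tau^2m}+r\xi.$$

In both cases, adding $3r\xi$ leaves the error within the stated bound. ∎

*Proof of the first part of Theorem 5.* For the upper bound on $\mathrm{Adv}_\delta$, apply Lemma 7 with $\delta/2$. If its hypothesis fails, the bound is trivial. If it holds, then $m\ge12/\delta^2$, so the certifier is a $\delta$-refuter.

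For the lower bound, we may assume $r\le m$. Apply Lemma 8 with $\varepsilon=1/8$, $\tau=2\delta$, and $L$ a small constant multiple of $\ln Q$. For large enough $C$, we have $L\ge1$ and the learner stays within budget $Q$. Its error is at most $\max\{3/8,\ 1/2-\Omega(r^3\log Q/(\delta^2m))\}$. ∎

**Corollary 11 (Agnostic Learning).** *Fix $\delta,\varepsilon>0$ with $\delta/2+2\varepsilon<1/2$. With polynomially many examples and calls, $\Theta((m/\log m)^{1/3})$ rounds are necessary and sufficient to reach error $\mathrm{opt}+\delta/2+2\varepsilon$ from a $\delta$-refuter.*

*Proof.* Necessity follows from Lemma 7, applied with $\delta/2$. For sufficiency, use Lemma 8 with $\tau=1-\varepsilon$, $L=1+\ln m$ and $r=\lceil(100m/(\varepsilon^2L))^{1/3}\rceil$. The second term in the maximum is then at most 0, and $\delta/(2\tau)\le\delta/2+\varepsilon$. ∎

### 3.3 The Number of Calls

Although the number of rounds drops far below $m^2$, the number of calls made by the final hypothesis cannot. The proof is a biased-coin argument of the kind used for hardness amplification in [SV10].

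**Lemma 12 (Quadratically Many Calls).** *Let $m\ge50/\delta^2$. Suppose an $(r,Q)$-learner trains without seeing $x^*$ and then makes at most $q$ further calls. On some $\delta$-certifier, its error is at least $1/2-63\sqrt q/(\delta^2m)-2/Q$.*

*Proof.* Choose $c$ uniformly, and keep steps 1 and 2 of the layered certifier. Put $\rho=\frac1m\sum_x\tilde w(x)c(x)$, and let $\vartheta$ be $\pi\rho/\delta$ truncated to $[0,\pi/2]$. For each input that passes step 1 and each coin string, fix an independent answer that equals 1 with probability $\sin^2\vartheta$.

Completeness holds because correlation $\delta$ implies $\rho\ge\delta/2$, as before. For uniform labels, $\mathbb E\sin^2\vartheta\le\pi^2/(\delta^2m)<1/5$. If the coin strings are long enough, then with probability $1-1/Q$ over the table, every input that passes step 1 is accepted with probability at most $\sin^2\vartheta+0.01$. The table is then a $\delta$-certifier.

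Training touches at most $2Q^2$ points, so it misses $x^*$ with probability at least $1-2/Q$. Condition on such a training run, on $x^*$, and on $c$ outside $x^*$. Flipping $c(x^*)$ changes $\vartheta$ by at most $\alpha=40\pi/(\delta^2m)$. We may assume $\alpha\le1$, since otherwise the claim is immediate.

The two distributions of each new answer have Hellinger affinity at least $\cos\alpha$. So the two transcripts have affinity at least $\cos^q\alpha$, and total variation distance at most $\sqrt{1-\cos^{2q}\alpha}\le\alpha\sqrt q$. The average error is thus at least $1/2-\alpha\sqrt q/2-1/Q$. Discarding the invalid tables costs another $1/Q$. ∎

## 4 Realizable Refutation

A realizable refuter may reject because of a single wrong label. It therefore needs no gaps between thresholds, and it can use much thinner layers.

**Lemma 13 (Linear Lower Bound).** *Suppose that $\gamma=20r\ln Q/m\le1/2$. For every $(r,Q)$-learner there are a concept $c$ and a deterministic $1$-certifier for $\{c\}$ on which the learner has error at least $1/2-\gamma$.*

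*Proof.* Use layers with $p=\gamma/r$, and note that $m\ge27$. Order the points by layer, breaking ties lexicographically. On an input whose set of distinct points is $T$, the test $A$ acts as follows.

1. If some point occurs with both labels, output 0.
2. Otherwise, if $|T|\le m/2$, output 1.
3. Otherwise, output 1 exactly when the first two points of $T$ are labeled according to $c$.

Every sample labeled by $c$ is accepted. Uniform labels are accepted with probability at most $2^{-m/2}$ if $|T|\le m/2$, and at most $1/4$ otherwise. So $A$ is a $1$-certifier.

Let $A_t$ be the same test, except that step 3 outputs 0 if fewer than two points of $T$ lie in $X_1\cup\dots\cup X_t$. Given $c$ and the earlier layers, the points of $T$ lie in this union independently, each with probability at least $p$. In step 3, $T$ contains two disjoint sets of size at least $m/5$. Both meet the union except with probability $2e^{-pm/5}\le Q^{-2}$.

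Lemma 6 now gives average error at least $1/2-\gamma/2-2/Q\ge1/2-\gamma$. ∎

For the matching learner, we first show that one round reduces the squared loss.

**Lemma 14 (One Round).** *Let $1\le L\le m$, let $A$ be a realizable refuter, and suppose $y=c(x)$ for some $c\in\mathcal C$. With one round and $\mathrm{poly}(m,e^L,1/\zeta)$ examples and calls, one can find, with probability $1-\zeta$, a function $g:X\to[-1,1]$ with $\mathbb E(y-g(x))^2\le1-L/(4m)$.*

*Proof.* Let $\xi=\zeta e^{-L}/(3m)$. Draw $\lceil\xi^{-5}\rceil$ contexts from $\mu=\mu(0,y)$ with $\eta=1$, and assume the event of Claim 9. Let $\Lambda\le1$ be the minimum of
$$\mathbb E\,(1-yh_\beta(x))_+^2+\xi^2|\beta|^2$$
over combinations of the sampled hybrid functions. Let $\beta^*$ attain it, so $|\beta^*|\le1/\xi$. Put $w=(1-yh_{\beta^*})_+$, which is a function of $x$.

Optimality gives $\langle\phi,wy\rangle=\xi^2\beta^*_\phi$, so $|\langle\phi,wy\rangle|\le\xi$ for every sampled $\phi$. Since $w^2=w(1-yh_{\beta^*})$, it also gives
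$$\mathbb Ew=\mathbb Ew^2+\xi^2|\beta^*|^2=\Lambda.$$

Suppose that $\Lambda\ge e^{-L/m}$. Let $\mathcal D_w$ have density $w/\Lambda$ with respect to $\mathcal D$. This density has second moment at most $1/\Lambda$. Let $\mu_w$ be the analogue of $\mu$ for $\mathcal D_w$. The algorithm $A$ is also a $1$-refuter on $\mathcal D_w$, and $\|wy\|\le1$. So (1), Cauchy–Schwarz and Claim 9 give
$$\frac13\le\frac m{2\Lambda}\,\mathbb E_{\kappa\sim\mu_w}\langle\phi_\kappa,wy\rangle\le\frac m2\,\Lambda^{-(m+1)/2}\sqrt2\,\xi\le\frac{me^L\xi}{\sqrt2}<\frac13,$$
a contradiction.

Hence $\Lambda<e^{-L/m}\le1-L/(2m)$. By Fact 3, with probability $1-\zeta/2$ we can find $\beta$ within $L/(4m)$ of the minimum. Take $g=\mathrm{clip}(h_\beta)$, for which $(y-g)^2\le(1-yh_\beta)_+^2$. ∎

The second step is standard boosting with confidence-rated predictions [SS99], here with the logistic loss.

**Lemma 15 (Linear Upper Bound).** *Let $0<\varepsilon\le1/4$ and $1\le L\le m$. There is an $(r,\mathrm{poly}(m,r,1/\varepsilon,e^L))$-learner that, given a realizable refuter and data with $\mathrm{opt}=0$, has error at most $\max\{2\varepsilon,\ 1/2-\varepsilon rL/(100m)\}$.*

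*Proof.* Maintain a function $H$, initially 0, and predict $+1$ with probability $1/(1+e^{-H(x)})$. The error is $\mathbb Ev$, where $v=1/(1+e^{yH(x)})$.

In each round, estimate $\mathbb Ev$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, stop; the error is then at most $\varepsilon$. Otherwise $\mathbb Ev\ge\varepsilon/2$, and rejection sampling gives examples from $\mathcal D$ reweighted by $v$. Apply Lemma 14 to this distribution and add $g/2$ to $H$. As before, all examples are drawn in advance, so each iteration takes one round of calls.

Let $\Psi=\mathbb E\ln(1+e^{-yH})=-\mathbb E\ln(1-v)$, which starts at $\ln2$. Using $e^{-b}-1\le-b+b^2$ for $|b|\le1$, an update changes $\Psi$ by
$$\mathbb E\ln\big(1+v(e^{-yg/2}-1)\big)\le\tfrac14\,\mathbb E\big[v\,((y-g)^2-1)\big]\le-\frac{\varepsilon L}{32m}.$$
After $r$ updates, Jensen's inequality gives $1-\mathbb Ev\ge e^{-\Psi}\ge1/2+\varepsilon rL/(64m)$. Choosing the batch sizes so that the total failure probability is at most $\varepsilon/(1000m)$ finishes the proof. ∎

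The second part of Theorem 5 follows from Lemmas 13 and 15. In Lemma 15, we may assume $r\le m$, and we take $\varepsilon=1/8$ and $L=\Theta(\min\{m,\log Q\})$. The same lemmas show that, with polynomially many calls, PAC learning to any fixed error below $1/2$ from a realizable refuter takes $\Theta(m/\log m)$ rounds.
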